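# The cost of product covariates in additive regression

Claude

*Autonomous unpublished manuscript*

Härdle, Sperlich and Spokoiny allow for interaction in an additive model by adding products of covariates as further covariates, and then test single components for linearity. We ask how accurately this can be done. We assume Gaussian errors, a fixed family of products, and components in Hölder or Sobolev balls of order at least one. The design density is bounded away from zero and infinity, on the unit cube or on a box with the origin in its interior. We find the minimax rates for testing and for estimating a component, with their exact logarithmic factors. They are governed by identities such as $\log x_1+\log x_2=\log x_1x_2$, and can be polynomially slower than the univariate rates. With pairwise products, a component of smoothness $s$ can be tested at the univariate rate if and only if every such identity involving it also involves a component of pointwise smoothness at least $2s$. With all products of three covariates and a common Hölder smoothness, even the univariate estimation rate fails, by a power of $\log n$.

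KEY WORDS: Additive models; Concurvity; Hypothesis testing; Interaction; Laguerre polynomials; Minimax rate

## 1. INTRODUCTION

The appeal of additive regression lies in its *oracle property*: one component can be studied as accurately as if the others were known. For a component of smoothness $s$, this means estimation at the rate $n^{-s/(2s+1)}$, see Stone (1985), and testing at the separation rate $n^{-2s/(4s+1)}$ of Ingster (1993). Härdle, Sperlich and Spokoiny (2001), henceforth HSS, built a Haar test of linearity with this aim, for designs rescaled to the unit cube.

In their Section 3.3.1, HSS treat interaction by adjoining artificial covariates $X_mX_{m'}$, each with its own unknown function. The simplest such model is

$$F(x)=f_1(x_1)+f_2(x_2)+f_{12}(x_1x_2). \tag{1}$$

In their application they retain two products and test the main effects for linearity again. Their power theorem carries conditions on the design, which are not checked for the enlarged set of covariates. Does the oracle property survive the enlargement?

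Later theory does not answer this question. Horowitz, Klemelä and Mammen (2006) obtained the oracle constant for estimation, and Fan and Jiang (2005) gave rate-optimal likelihood ratio tests. Wahl (2014) allowed very rough nuisance components. Jirak, Meister and Rohde (2026) proved equivalence with a white noise model. These results use conditions that keep the components apart, such as a joint density bounded from below or a positive angle between the component spaces. In (1) the three covariates lie on a surface, and the angle is zero because

$$\log x_1+\log x_2-\log x_1x_2=0. \tag{2}$$

This is *concurvity* in the sense of Buja, Hastie and Tibshirani (1989). The functional equation behind it is classical, see Aczél (1966), and Lengerich et al. (2019) discuss its effect on the meaning of interaction. We know of no study of the resulting rates.

On the unit cube the logarithm is unbounded. So (2) does not destroy the identifiability of smooth components, but they are identified only through observations near the axes. This resembles the irregular identification of Khan and Tamer (2010). Each of the three logarithms must be flattened near zero, and the smoothest component must be flattened over the longest interval. That component therefore decides the rate.

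If all three components in (1) are Hölder of order $s$, the separation rate for linearity of $f_1$ turns out to be $(n\log n)^{-s/(2s+1)}$. HSS take $f_1$ in a Sobolev class and the other components Lipschitz. For $s\ge2$ the rate is then $n^{-(2s-1)/(4s)}$, which is slower than the univariate rate for *estimating* $f_1$. Theorem 1 gives one formula for every fixed family of products and every assignment of smoothness in our classes.

Section 2 describes the test and Section 3 states the results, including the price of adaptation and a theorem for other derived covariates. Examples are in Section 4 and proofs in Section 5.

### 1.1 Model and testing problem

Let $\mathcal S$ be a fixed family of distinct nonempty subsets of $\{1,\dots,d\}$, and put $Z_S(x)=\prod_{m\in S}x_m$. Singletons give the main effects. For $f=(f_S)_{S\in\mathcal S}$ we observe

$$Y_i=(Af)(X_i)+\xi_i,\qquad Af=\sum_{S\in\mathcal S}f_S\circ Z_S,\qquad i=1,\dots,n. \tag{3}$$

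The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma$ known, and are independent of the design. The $X_i$ are i.i.d. on a compact box $B\subset\mathbb R^d$. Their density $p$ with respect to the uniform law satisfies $\kappa^{-1}\le p\le\kappa$ and is otherwise unknown.

Let $J_S$ be the range of $Z_S$, and $\mu_S$ its law under the uniform design. We write $\|\cdot\|$ for the norms of $L_2(\mu_S)$, of their direct sum, and of $L_2(B)$ with the uniform law. As in HSS, $\|h\|_n^2=\sum_ih^2(X_i)$. The parameter $f$ ranges over a product $\mathcal F=\prod_S\mathcal F_S$ of smoothness balls.

Fix $T\in\mathcal S$, and let $\mathcal P$ be the polynomials up to a fixed degree, for instance the constant or the linear functions. We test

$$H_0:\ f_T\in\mathcal P\qquad\text{against}\qquad \Delta(f_T):=\inf_{g\in\mathcal P}\|f_T-g\|\ge\rho .$$

We call $\rho_n$ the *testing rate* if for each $\alpha\in(0,1)$ there are $c,C>0$ such that the following holds for large $n$.

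- For $\rho=C\rho_n$, some test has both error probabilities at most $\alpha$, uniformly in $f$ and $p$.
- For $\rho=c\rho_n$, the two maximal error probabilities of every test sum to at least $1-\alpha$, even if $p\equiv1$.

The *estimation rate* is the order of the minimax root mean squared $L_2(\mu_T)$ error for the centered component $f_T-\int f_T\,d\mu_T$.

## 2. TESTING PROCEDURE

Call $R\in\bigoplus_SL_2(\mu_S)$ a *relation* if $AR=0$, and let $\mathcal R$ be the space of relations. Under our assumptions it is finite-dimensional. Put

$$\mathcal L=\mathcal P+\{R_T:R\in\mathcal R\}.$$

For linearity of $f_1$ in (1), this space is spanned by $1$, $z$ and $\log|z|$. We estimate separately the parts of $f_T$ orthogonal to $\mathcal L$ and inside $\mathcal L$. The construction uses the smoothness $s$ of $f_T$, an integer $N$, and a number $\ell\ge1$ that controls the error probabilities.

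### 2.1 The regular part

Let $H$ be the Hilbert space of absolutely continuous $f$ with

$$\|f\|_H^2=\sum_S\Big\{f_S(\min J_S)^2+\int_{J_S}f_S'(z)^2dz\Big\}<\infty .$$

Let $\widehat f$ minimize $\|Y-Af\|_n^2+\|f\|_H^2$. This is a heavily undersmoothed additive spline fit.

Divide $J_T$ into at most $2N$ intervals, each of length at most $|J_T|/N$ and $\mu_T$-mass at most $1/N$. Let $\mathcal V_N$ be the piecewise polynomials of degree less than $s$ on this partition. Let $\Pi_N$ be the orthogonal projection in $L_2(\mu_T)$ onto $(\mathcal V_N+\mathcal L)\ominus\mathcal L$. We retain only $\Pi_N\widehat f_T$.

### 2.2 The logarithmic part

Let $\{e_j\}$ be an orthonormal basis of $\mathcal L\ominus\mathcal P$, and put $\theta_j(f)=\langle f_T,e_j\rangle$. We estimate these coefficients by the optimal recovery method of Donoho (1994). Set $\widehat\theta_j=v_j^\top Y$, where $v_j$ is the unique minimizer over $v\in\mathbb R^n$ of

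$$\sup_{f\in\mathcal F}\big|v^\top A_nf-\theta_j(f)\big|^2+\ell|v|^2,\qquad A_nf=\big((Af)(X_i)\big)_{i\le n}. \tag{4}$$

### 2.3 The test statistic

Put $\widehat g=\Pi_N\widehat f_T+\sum_j\widehat\theta_je_j$. This is linear in $Y$, so its covariance $\Sigma$ given the design is known. Define the modulus

$$\Omega(\delta)=\sup\{\Delta(R_T):\ R\in\mathcal R,\ \operatorname{dist}(R,\mathcal F)\le\delta\}. \tag{5}$$

With $N=\lceil(n/\sqrt\ell)^{2/(4s+1)}\rceil$ and a sufficiently large constant $K$, we reject when

$$W:=\|\widehat g\|^2-\operatorname{tr}\Sigma>K\varrho^2,\qquad \varrho=N^{-s}+\Omega\big(\sqrt{\ell/n}\big). \tag{6}$$

*Remark 2.1.* The test uses the radii of the balls and the bound $\kappa$, but not $p$. It is designed to attain rates, and we do not calibrate $K$ to an exact level.

## 3. MAIN RESULTS

### 3.1 Assumptions

**Condition (S).** *Each $\mathcal F_S$ is a ball $\{g:\|g\|_\infty+|g|_S\le M_S\}$ of functions on $J_S$, with $M_S>0$, of one of two kinds.*

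- *Hölder, of real order $s_S\ge1$. Here $|g|_S=\sup|g^{(k)}(z)-g^{(k)}(z')|/|z-z'|^{s_S-k}$ with $k=\lceil s_S\rceil-1$. We put $t_S=s_S$.*
- *Sobolev, of integer order $s_S\ge1$. Here $|g|_S^2=\int|g^{(s_S)}(z)|^2dz$. We put $t_S=s_S-1/2$.*

We call $t_S$ the *pointwise smoothness*: on an interval of length $h$, each member of $\mathcal F_S$ is within $Ch^{t_S}$ of a Taylor polynomial. Throughout, $s=s_T$.

**Condition (B).** *The box $B$ is $[0,1]^d$ or has the origin in its interior.*

This covers both rescaled and centered covariates.

### 3.2 Rates of testing and estimation

For formal variables $u_1,\dots,u_d$ put $u_S=\sum_{m\in S}u_m$. For $k\ge1$, a *$k$-circuit* is a minimal subfamily $\mathcal C\subset\mathcal S$ such that the polynomials $u_S^k$, $S\in\mathcal C$, are linearly dependent. Identity (2) corresponds to the 1-circuit $\{\{1\},\{2\},\{1,2\}\}$. Define

$$r_S=\big(n\log^{|S|-1}n\big)^{-t_S/(2t_S+1)}$$

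and

$$\omega_n=\max_{k\ge1}\ \max_{k\text{-circuits }\mathcal C\ni T}\ (\log n)^{k-1}\min_{S\in\mathcal C}r_S. \tag{7}$$

We put $\omega_n=0$ if $T$ lies in no circuit. There are no $k$-circuits with $k\ge\max_S|S|$.

**Theorem 1.** *In model (3), under (S) and (B), the testing rate is*

$$n^{-2s/(4s+1)}+\omega_n ,$$

*and it is attained by the test (6). The estimation rate is*

$$n^{-s/(2s+1)}+\omega_n .$$

To read off when the oracle property holds, put

$$\tau=\min_{1\text{-circuits }\mathcal C\ni T}\ \max_{S\in\mathcal C}t_S ,$$

with $\tau=\infty$ if there is no such circuit.

**Corollary 1.** *Under (S) and (B), the testing rate is $n^{-2s/(4s+1)}$ if $\tau>2s$, and is polynomially slower if $\tau<2s$. If all products have at most two factors, it is $n^{-2s/(4s+1)}$ if and only if $\tau\ge2s$. The same statements hold for the estimation rate $n^{-s/(2s+1)}$, with $s$ in place of $2s$ as the threshold.*

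Call $\mathcal S$ *hierarchical* if it contains all nonempty subsets of its members.

**Corollary 2.** *Assume (S) and (B). Let $\mathcal S$ be hierarchical and let $q=\max\{|S|:T\subset S\in\mathcal S\}\ge2$. If all $t_S$ equal $t$, then*

$$\omega_n\asymp(\log n)^{q-2}\big(n\log^{q-1}n\big)^{-t/(2t+1)}.$$

*If instead $t_T>t_S$ for all $S\ne T$, then $\omega_n\asymp(\log n)^{q-2}r_T$.*

HSS also seek adaptation to an unknown $s$. In the univariate problem this replaces $n$ by $n/\sqrt{\log\log n}$, see Spokoiny (1996). Here the price is different.

**Theorem 2.** *Assume (S) and (B), with the nuisance classes fixed. Let $\mathcal F_T$ be a Hölder ball of fixed radius and unknown order $s\in[s_0,s_1]$, where $1\le s_0<s_1$ and $s_0>t_S$ for all $S\ne T$. Suppose that $T$ lies in a circuit, and let $k$ be the largest order of such a circuit. Put*

$$\bar\rho_n(s)=(\log n)^{k-1}\left(\frac{n\log^{|T|-1}n}{\log\log n}\right)^{-s/(2s+1)} .$$

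*There are $c,C>0$ such that:*

*(a) One test, not depending on $s$, has both error probabilities tending to zero at the separation $C\bar\rho_n(s)$, uniformly in $s$, $f$ and $p$.*

*(b) For $p\equiv1$, every sequence of tests $\phi$ satisfies*

$$P_0(\phi=1)+\sup_s\ \sup_{f\in\mathcal F:\ \Delta(f_T)\ge c\bar\rho_n(s)}P_f(\phi=0)\ge1-o(1).$$

### 3.3 Extensions

#### 3.3.1 Other derived covariates

Now let $\mathcal S$ be any finite index set, $B$ any box, and $Z_S$ any known nonconstant Lipschitz functions on $B$.

**Condition (C).** *The space $\mathcal R$ is finite-dimensional, and $\operatorname{dist}(f,\mathcal R)\le C\|Af\|$ for all $f\in\bigoplus_SL_2(\mu_S)$. The law $\mu_T$ has a Lebesgue density, which is bounded away from zero and infinity on some interval.*

**Theorem 3.** *Under (S) and (C), the testing rate is $n^{-2s/(4s+1)}+\Omega(n^{-1/2})$. The estimation rate is $n^{-s/(2s+1)}+\Omega(n^{-1/2})$, with $\Omega$ computed for $\mathcal P$ equal to the constants.*

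Theorem 1 follows by checking (C) for products and evaluating $\Omega$.

#### 3.3.2 Regular covariates

The intermediate rates of Theorem 1 arise because products degenerate on the coordinate hyperplanes. Without such degeneracy there is a dichotomy.

**Theorem 4.** *Assume (S) and $|\mathcal S|\ge2$. Let the $Z_S$ be infinitely differentiable near $B$, with gradients that are pairwise linearly independent at every point of $B$. If $R_T\in\mathcal P$ for every relation $R$, the testing rate is $n^{-2s/(4s+1)}$. Otherwise some $f\in\mathcal F$ with $\Delta(f_T)>0$ gives the data the same law as $f=0$.*

The analytic part of this theorem is of a classical kind. See Petersen, Smith and Solmon (1979) and Boman (1984) for closedness of sums of ridge functions, and Fridman (1970) for spaces of relations.

## 4. EXAMPLES

### 4.1 Some explicit rates

Table 1 follows from Theorem 1. For a Sobolev component with $s=2$ and Lipschitz nuisance components, one product changes the testing rate from $n^{-4/9}$ to $n^{-3/8}$. The lower bounds hold for every test, including the Haar test of HSS, whose own rate we do not determine.

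*Table 1. Rates for the main effect $f_1$ under (B).*

| Model | Smoothness | Testing | Estimation |
|---|---|---|---|
| No products | $f_1$ of order $s$ | $n^{-2s/(4s+1)}$ | $n^{-s/(2s+1)}$ |
| (1) | all Hölder $s$ | $(n\log n)^{-s/(2s+1)}$ | $n^{-s/(2s+1)}$ |
| (1) | $f_1$ Sobolev $s\ge2$, others Lipschitz | $n^{-(2s-1)/(4s)}$ | $n^{-(2s-1)/(4s)}$ |
| (1) | $f_1$ of order $s$, $f_2$ or $f_{12}$ Hölder $2s$ | $n^{-2s/(4s+1)}$ | $n^{-s/(2s+1)}$ |
| All nonempty $S\subset\{1,2,3\}$ | all Hölder $s$ | $(n^{-s}\log n)^{1/(2s+1)}$ | $(n^{-s}\log n)^{1/(2s+1)}$ |

### 4.2 The labor supply model

The final model of HSS contains the products age × prestige and prestige × education. Label these three covariates $1,2,3$. Besides (2), there is the relation

$$\log x_1-\log x_1x_2+\log x_2x_3-\log x_3=0 .$$

It avoids $f_2$. Hence a very smooth prestige effect, which would restore the oracle rate for age in (1), no longer suffices. A product that does not contain $X_1$ can slow the test for $f_1$.

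After adding the products, HSS no longer reject linearity for age and prestige. They still reject it for hourly earnings, which enters no product. Loss of power is one possible explanation. We make no claim about these data, in which some covariates are discrete.

### 4.3 Other artificial covariates

If $B$ avoids the coordinate hyperplanes, the logarithms are smooth and Theorem 4 applies. In (1), a small multiple of $\log|x_1|$ then cannot be distinguished from a linear main effect with any amount of data.

Another artificial covariate can avoid the loss. On $[0,1]^2$ take $x_1$, $x_2$ and $Z=x_1+x_2+x_1^2x_2$, which satisfy the assumptions of Theorem 4. Relations are smooth by Section 5.7, and the third component $g$ of a relation solves

$$(1+2x_1x_2)(1+x_1^2)\,g''(Z)+2x_1g'(Z)=0 .$$

The edges $x_1=0$ and $x_2=0$ give $g'=0$ on $[0,1]$. The edge $x_1=1$ gives a linear differential equation that extends this to $[1,3]$. So all relations are constant, and the oracle testing rate holds.

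## 5. PROOFS

Constants $c,C$ may change from line to line. They do not depend on $n$, $N$, $\ell$, $f$ or $p$. Sections 5.1 and 5.2 use only the assumptions of Theorem 3.

### 5.1 A property of the design

The class $\mathcal F$ is bounded in $H$. Put $\|f\|_*^2=\|Af\|_n^2+\|f\|_H^2$.

**Lemma 1.** *There is an event $E_n$, depending only on the design, with $P(E_n^c)\le Cn\exp(-cn^{1/(d+1)})$, on which*

$$\operatorname{dist}(f,\mathcal R)\le Cn^{-1/2}\|f\|_*\qquad\text{for all }f\in H. \tag{8}$$

*Proof.* Put $Q(f)=nE(Af)^2(X_1)+\|f\|_H^2$. If $Q(f)\le1$, then $h=Af$ is bounded by $C$ and is Hölder of order $1/2$ with constant $C$. With $b=\|h\|_\infty$, it follows that $|h|\ge b/2$ on a subset of $B$ of volume at least $cb^{2d}$. Hence $b^{2d+2}\le C/n$. By homogeneity,

$$\|Af\|_\infty^2\le Cn^{-1/(d+1)}Q(f).$$

Let $H_n\subset H$ consist of those $f$ whose components are linear on each of $n$ equal subintervals of $J_S$. Its dimension is at most $Cn$. On $H_n$, the quadratic forms $(Af)^2(X_i)+\|f\|_H^2/n$ are independent, nonnegative and at most $Cn^{-1/(d+1)}Q$. Their expectations sum to $Q$.

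We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $D\times D$ matrices have norm at most $a$ and expected sum $I$, then their sum is at least $I/2$ with probability at least $1-De^{-1/(8a)}$. Thus $Q(f)\le2\|f\|_*^2$ on $H_n$, with the stated probability.

For $f\in H$, the linear interpolant $\tilde f\in H_n$ satisfies $\|\tilde f\|_H\le\|f\|_H$ and $\|A(f-\tilde f)\|_\infty\le Cn^{-1/2}\|f\|_H$. Hence $n\|Af\|^2\le C\|f\|_*^2$ on all of $H$. Now apply (C). ∎

### 5.2 Proof of Theorem 3

**Lemma 2.** *For $K$ large enough there is $C_1$ with the following property. For $1\le\ell\le\log n$ and every design in $E_n$, the test (6) has both conditional error probabilities at most $4e^{-\ell}$ at the separation $C_1\varrho$.*

*Proof.* Put $\delta=\sqrt{\ell/n}$.

*The regular part.* Give $H$ the norm $\|\cdot\|_*$. Then $A_n:H\to\mathbb R^n$ is a contraction, and $\widehat f=A_n^*Y$. For all $g\in H$,

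$$\langle f-A_n^*A_nf,g\rangle_*=\langle f,g\rangle_H ,$$

so the bias of $\widehat f$ has $*$-norm at most $\|f\|_H\le C$. By (8), the map $g\mapsto\Pi_Ng_T$ has norm at most $Cn^{-1/2}$, because $\Pi_NR_T=0$ for every relation $R$. Therefore $\Pi_N\widehat f_T$ estimates $\Pi_Nf_T$ with bias at most $Cn^{-1/2}$. Its covariance $\Sigma_1$ has norm at most $C/n$ and rank at most $CN$.

*The logarithmic part.* Suppose that $f\in\mathcal F$ and $|A_nf|\le\sqrt\ell$. By (8), some relation $R$ satisfies $\|f-R\|\le C\delta$, where we take $C\ge1$. Then $R/C$ is admissible in (5), and so

$$|\theta_j(f)|\le\Delta(f_T)\le C\{\Omega(\delta)+\delta\}=:\eta .$$

Let $\|\cdot\|_{\mathcal F}$ be the norm with unit ball $\mathcal F$. By homogeneity,

$$|\theta_j(f)|\le\eta\big(\|f\|_{\mathcal F}+|A_nf|/\sqrt\ell\big)$$

on the span of $\mathcal F$. Apply the Hahn–Banach theorem to this functional on the graph of $A_n$. It gives $v\in\mathbb R^n$ with $|v|\le\eta/\sqrt\ell$ and $|\theta_j(f)-v^\top A_nf|\le\eta$ on $\mathcal F$. The minimum in (4) is therefore at most $2\eta^2$. Hence $\sum_j\widehat\theta_je_j$ has bias at most $C\eta$. Its covariance $\Sigma_2$ has bounded rank and norm at most $C\eta^2/\ell$.

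*Combination.* We have $\operatorname{dist}(f_T,\mathcal V_N)\le CN^{-s}$. For a Hölder ball this is Taylor's formula. For a Sobolev ball, the squared Taylor error on a bin $I$ is at most $C|I|^{2s-1}\int_I|f_T^{(s)}|^2$; multiply by $\mu_T(I)\le1/N$ and sum.

Let $\bar g$ be the conditional mean of $\widehat g$, and let $\Pi_{\mathcal P}$ be the projection onto $\mathcal P$. Since $\Sigma\le2(\Sigma_1+\Sigma_2)$, we obtain

$$\|\bar g-(f_T-\Pi_{\mathcal P}f_T)\|\le C(N^{-s}+\eta),\qquad \operatorname{tr}\Sigma\le C(N/n+\eta^2/\ell), \tag{9}$$

$$\|\Sigma\|\le C\eta^2/\ell,\qquad \|\Sigma\|_{HS}\le C(\sqrt N/n+\eta^2/\ell).$$

The vector $\zeta=\widehat g-\bar g$ is centered Gaussian. By Lemma 1 of Laurent and Massart (2000) and the Gaussian tail bound, each of the inequalities

$$\big|\|\zeta\|^2-\operatorname{tr}\Sigma\big|\le2\sqrt\ell\,\|\Sigma\|_{HS}+2\ell\|\Sigma\|,\qquad|\langle\bar g,\zeta\rangle|\le\|\bar g\|\sqrt{2\ell\|\Sigma\|}$$

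fails with probability at most $2e^{-\ell}$. Our choice of $N$ gives $\sqrt{\ell N}/n\le CN^{-2s}$ and $\eta\le C\varrho$. When both inequalities hold, therefore,

$$\big|W-\|\bar g\|^2\big|\le\tfrac12\|\bar g\|^2+C\varrho^2 .$$

By (9), $\|\bar g\|$ is within $C\varrho$ of $\Delta(f_T)$. Choose first $K$ and then $C_1$ large. ∎

**Upper bounds.** For testing, take $\ell$ a large constant. For estimation, take $\mathcal P$ the constants, $\ell=1$ and $N=\lceil n^{1/(2s+1)}\rceil$, and use (9), which holds for every $N$. Projecting $\widehat g$ onto the ball of radius $M_T$ in $L_2(\mu_T)$ makes the contribution of $E_n^c$ negligible.

**Lower bounds.** Let $p\equiv1$. The univariate terms come from the standard constructions, see Ingster (1993) and Tsybakov (2009). Set the nuisance components to zero. Take a nonzero smooth bump that is Lebesgue-orthogonal to $\mathcal P$. Place $N$ disjoint copies $\psi_j$ of it, of width of order $1/N$, in the interval from (C). For a sign vector $\varsigma$ put

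$$g_\varsigma=cN^{-s}\sum_j\varsigma_j\psi_j .$$

For small $c$ we have $g_\varsigma\in\mathcal F_T$, and $\Delta(g_\varsigma)\ge c'N^{-s}$.

The likelihood ratios of regression functions $h,h'$ against zero have inner product

$$\big(E\exp\{h(X_1)h'(X_1)/\sigma^2\}\big)^n \tag{10}$$

in $L_2(P_0)$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and $\cosh y\le e^{y^2/2}$. The likelihood ratio averaged over $\varsigma$ then has second moment at most $\exp\{Cc^4(n^2N^{-4s-1}+nN^{-4s})\}$. For $N=\lceil n^{2/(4s+1)}\rceil$ and small $c$, this is close to one. This gives the testing term. For $N\asymp n^{1/(2s+1)}$, the Kullback–Leibler divergences are at most $Cc^2N$. The Varshamov–Gilbert lemma and Fano's inequality give the estimation term.

For the other term put $\delta=n^{-1/2}$. We may assume $\Omega(\delta)\ge8\delta$, since otherwise the univariate term dominates. Choose $R\in\mathcal R$ and $f\in\mathcal F$ with $\Delta(R_T)\ge\Omega(\delta)/2$ and $\|f-R\|\le2\delta$. Then $\Delta(f_T)\ge\Omega(\delta)/4$, while $\|Af\|=\|A(f-R)\|\le C\delta$. The Kullback–Leibler divergence between the parameters $cf$ and $0$ is at most $Cc^2$. Pinsker's inequality gives both lower bounds. ∎

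### 5.3 The relations among products

In Sections 5.3–5.6 the $Z_S$ are products and (B) holds. For $z\in J_S$ near zero,

$$\frac{d\mu_S}{dz}\asymp\log^{|S|-1}(1/|z|). \tag{11}$$

Indeed, a product of $j$ independent uniform variables on $[0,1]$ has density $\log^{j-1}(1/z)/(j-1)!$, and the part of $B$ in each orthant is a rescaled cube.

For a polynomial $P$ write $P^\circ(z)=P(\log(1/|z|))$. Put

$$V_k=\Big\{a\in\mathbb R^{\mathcal S}:\ \sum_Sa_Su_S^k\equiv0\Big\}.$$

The $k$-circuits are the minimal supports of nonzero vectors in $V_k$. Expanding the powers shows that, for $k\ge1$,

$$a\in V_k\iff\sum_{S\supset D}a_S=0\ \text{ whenever }1\le|D|\le k. \tag{12}$$

In particular $V_1\supset V_2\supset\cdots$. Moreover, for any $S\in\mathcal S$,

$$a\in V_k,\ a_S\ne0\quad\Longrightarrow\quad a_D\ne0\ \text{ for some }D\supset S\text{ with }|D|\ge k+1. \tag{13}$$

To see this, take $D\supset S$ maximal with $a_D\ne0$. The sum in (12) then equals $a_D$. Thus $V_k=\{0\}$ for $k\ge\max_S|S|$.

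**Lemma 3.** *Condition (C) holds. The relations are the families $(P_S^\circ)$ with $P_S(u)=\sum_{k\ge0}a_{S,k}u^k$ and $(a_{S,k})_S\in V_k$ for every $k$.*

*Proof.* First let $B=[0,1]^d$. Under the uniform law, the variables $U_m=\log(1/x_m)$ are independent standard exponentials. We use the classical Laguerre expansion for gamma variables with common summands, see Eagleson (1964).

The Laguerre polynomials $L_k^{(|S|-1)}(U_S)$, $k\ge0$, form an orthogonal basis of the square integrable functions of $U_S$. Their generating function gives

$$L_k^{(|S|-1)}(U_S)=\sum\ \prod_mL^{(0)}_{k_m}(U_m),$$

where the sum is over multi-indices of total degree $k$ supported in $S$. The products on the right are orthonormal. So terms of different degrees are orthogonal, even for different sets $S$.

At degree $k\ge1$, the inner product of the terms for $S$ and $S'$ is $\binom{k+|S\cap S'|-1}{k}$. For $S\ne S'$ their correlation is therefore

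$$O\big(k^{|S\cap S'|-(|S|+|S'|)/2}\big)=O(k^{-1/2}).$$

Hence the correlation matrix is at least $I/2$ for all $k$ beyond some $k_0$. If $G$ projects every component onto degrees at most $k_0$, then

$$\|f-Gf\|^2\le2\|Af\|^2 . \tag{14}$$

If the origin is interior to $B$, apply (14) in each orthant after rescaling. In both cases $\|f\|\le C(\|Af\|+\|Gf\|)$ with an operator $G$ of finite rank. By the lemma of Peetre (1961), such an inequality with $G$ compact implies that $A$ has finite-dimensional kernel and closed range. With (11), this is (C).

Let $AR=0$. By (14), $R_S\circ Z_S$ is a polynomial in $\log(1/|Z_S|)$ in each orthant. In the interior case, the ranges of $Z_S$ over orthants where it has the same sign overlap. Hence

$$R_S(z)=P_S^\circ(z)+\operatorname{sign}(z)\tilde P_S^\circ(z)$$

for two polynomials $P_S$ and $\tilde P_S$. The constant $1$ and the characters $\prod_{m\in S}\operatorname{sign}(x_m)$ are linearly independent, so every $\tilde P_S$ vanishes. In both cases we are left with $\sum_SP_S(u_S)\equiv0$, and we separate the homogeneous parts. The converse is clear. ∎

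### 5.4 Flattening the logarithm

From now on $n$ may be any large real number. Put

$$\epsilon_S=\big(n\log^{|S|-1}n\big)^{-1/(2t_S+1)},\qquad\lambda_S=\log(1/\epsilon_S)\asymp\log n .$$

Then

$$r_S=\epsilon_S^{t_S},\qquad r_S^2\,\epsilon_S\lambda_S^{|S|-1}\asymp1/n . \tag{15}$$

For a polynomial $P$ of degree at most $d$, write $[P]_\lambda=\max_{i\ge1}|P^{(i)}(\lambda)|$.

**Lemma 4.** *(a) If $\operatorname{dist}(P^\circ,\mathcal F_S)\le n^{-1/2}$, then $[P]_{\lambda_S}\le Cr_S$.*

*(b) If $P(0)=0$ and $[P]_{\lambda_S}\le br_S$, there is $g\in Cb\,\mathcal F_S$ with $\|g-P^\circ\|\le Cbn^{-1/2}$ and*

$$|g(z)-P^\circ(z)|\le Cbr_S\{1+\log(\epsilon_S/|z|)\}^d\,\mathbf 1(|z|\le\epsilon_S). \tag{16}$$

*Proof.* We drop the index $S$ from $\epsilon,\lambda,r,t$. Taylor's formula gives

$$P^\circ(\epsilon y)=P(\lambda)+\sum_{i\ge1}\frac{P^{(i)}(\lambda)}{i!}\log^i(1/|y|). \tag{17}$$

(a) Take $g\in\mathcal F_S$ within $2n^{-1/2}$ of $P^\circ$. On $[\epsilon/2,\epsilon]$ it is within $Cr$ of a polynomial $\pi$ of degree less than $s_S$. By (11) and (15),

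$$\int_{1/2}^1|P^\circ(\epsilon y)-\pi(\epsilon y)|^2dy\le Cr^2 .$$

The finitely many functions $y^j$, $j\ge0$, and $\log^i(1/y)$, $i\ge1$, that occur here are linearly independent on $[1/2,1]$. So the coefficients of the logarithms in (17) are at most $Cr$ in absolute value.

(b) Let $\chi$ be smooth and even, equal to $0$ for $|y|\le1/2$ and to $1$ for $|y|\ge1$. Define $g$ by replacing $\log^i(1/|y|)$ in (17) with $\chi(y)\log^i(1/|y|)$. All derivatives of positive order of these functions are bounded and square integrable on $\mathbb R$. Rescaling gives $|g|_S\le Cbr\epsilon^{-t}=Cb$ for both kinds of ball.

Since $P(0)=0$, we have $|P(\lambda)|\le Cbr\lambda^d$. Hence $\|g\|_\infty\le Cbr\lambda^d\le Cb$. Inequality (16) is immediate. Integrating its square, using (11) and (15), gives the bound on $\|g-P^\circ\|$. ∎

### 5.5 Proof of Theorem 1 and its corollaries

By Theorem 3 and Lemma 3, it suffices to prove

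$$\Omega(n^{-1/2})\asymp\omega_n . \tag{18}$$

Linear independence of logarithms and powers gives $\Delta(P^\circ)\asymp[P]_0$. We identify a relation with its polynomials $(P_S)$. Deleting their constant terms leaves a relation. Lemma 4 therefore shows that $\Omega(n^{-1/2})$ has the order of

$$\max\big\{[P_T]_0:\ (P_S)\text{ a relation},\ P_S(0)=0,\ [P_S]_{\lambda_S}\le r_S\text{ for all }S\big\}. \tag{19}$$

The constraints act at different points $\lambda_S$. To compare them we use that, for large $n$,

$$r_{S'}\le r_S\quad\Longrightarrow\quad r_{S'}\big(1+|\lambda_S-\lambda_{S'}|\big)^d\le Cr_S . \tag{20}$$

If $t_S=t_{S'}$, this holds because $r_S/r_{S'}=\exp(t_S|\lambda_S-\lambda_{S'}|)$. Otherwise $r_S/r_{S'}$ exceeds a positive power of $n$, whereas $|\lambda_S-\lambda_{S'}|\le C\log n$.

For each $k$-circuit $\mathcal C$, fix a vector $a^{k,\mathcal C}\in V_k$ with support $\mathcal C$. It is unique up to scale. Let $r_{\mathcal C}=\min_{S\in\mathcal C}r_S$, and let $\lambda_{\mathcal C}$ be the value of $\lambda_S$ at a minimizing $S$. Define

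$$P_S^{k,\mathcal C}(u)=a_S^{k,\mathcal C}\,r_{\mathcal C}\big\{(u-\lambda_{\mathcal C})^k-(-\lambda_{\mathcal C})^k\big\}. \tag{21}$$

This is a relation, since $V_k\subset V_j$ for $1\le j\le k$. By (20), it satisfies the constraints in (19) up to a constant factor. Also,

$$[P_T^{k,\mathcal C}]_0\asymp r_{\mathcal C}(\log n)^{k-1}\,\mathbf 1(T\in\mathcal C). \tag{22}$$

So (19) is at least $c\omega_n$.

For the converse, we show that a relation with $P_S(0)=0$ and $[P_S]_{\lambda_S}\le Cr_S$ is a combination of the relations (21) with bounded coefficients. We use induction on its degree $k$, the case $k=0$ being trivial. The vector $a$ of coefficients of $u^k$ lies in $V_k$, and $|a_S|\le Cr_S$.

Every vector in a subspace of $\mathbb R^{\mathcal S}$ is a sum of minimal-support vectors of that subspace with no cancellation in any coordinate (Rockafellar, 1969). Thus

$$a=\sum_{\mathcal C}\beta_{\mathcal C}\,a^{k,\mathcal C},\qquad|\beta_{\mathcal C}\,a_S^{k,\mathcal C}|\le|a_S| .$$

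This forces $|\beta_{\mathcal C}|\le Cr_{\mathcal C}$. Subtract $\sum_{\mathcal C}(\beta_{\mathcal C}/r_{\mathcal C})P^{k,\mathcal C}$ from the relation. What remains has lower degree and satisfies the same constraints with a larger constant. The induction ends after at most $d$ steps. By (22), the value of (19) is at most $C\omega_n$. This proves (18) and Theorem 1.

For Corollary 1, note that $V_k\subset V_1$. So every $k$-circuit through $T$ contains a 1-circuit through $T$. Hence $\omega_n$ lies between the term $k=1$ of (7) and that term times $\log^dn$. If $\tau<\infty$, that term equals $(n\log^jn)^{-\tau/(2\tau+1)}$ for some $j\ge0$ and all large $n$. For pairwise products it is the only term. Compare its exponent with $2s/(4s+1)$ and with $s/(2s+1)$.

For Corollary 2, (13) shows that a $k$-circuit through $T$ has $k\le q-1$ and contains a set of size at least $k+1$. If all $t_S$ equal $t$, its term in (7) is at most

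$$(\log n)^{k-1}(n\log^kn)^{-t/(2t+1)},$$

which increases with $k$. Now take $D\in\mathcal S$ with $T\subset D$ and $|D|=q$. By (12), the nonempty subsets of $D$ form a $(q-1)$-circuit, with coefficients $(-1)^{|S|}$. It attains the bound. If $t_T$ exceeds all other $t_S$, the minimum in (7) is $r_T$ for large $n$, and the same circuit is optimal. ∎

### 5.6 Proof of Theorem 2

Put $\ell=2\log\log n$. The constants in Lemmas 2 and 4 are uniform for $s\in[s_0,s_1]$. So are those in (20) and (18), because $s_0$ exceeds the other $t_S$. In particular $\Omega(\sqrt{\ell/n})\asymp\omega_{n/\ell}\asymp\bar\rho_n(s)$, and this term dominates $\varrho$.

(a) Take a grid in $[s_0,s_1]$ that starts at $s_0$ and has spacing $1/\log n$. There is a radius $M'$ such that the Hölder ball of order $s'$ and radius $M'$ contains the ball of order $s$ and radius $M_T$, whenever $s_0\le s'\le s\le s_1$. Enlarge $M'$ so that all these balls also contain the members of $\mathcal P$ bounded by $M_T$.

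Run (6) at every grid point with radius $M'$, and reject if one of the tests rejects. The type I error is at most $P(E_n^c)+Ce^{-\ell}\log n\to0$. For the power, use the largest grid point not exceeding $s$. This changes $\bar\rho_n(s)$ by a bounded factor.

(b) Take $J=\lfloor\sqrt{\log n}\rfloor$ equally spaced values $s^{(1)}<\dots<s^{(J)}$ spanning $[s_0,s_1]$. Let $\epsilon_j,\lambda_j,r_j$ be the quantities $\epsilon_T,\lambda_T,r_T$ for smoothness $s^{(j)}$ and sample size $n/\ell$. For some $c_0>0$,

$$\epsilon_{j-1}\le\gamma\epsilon_j,\qquad\gamma=\exp(-c_0\sqrt{\log n}).$$

Fix $a\in V_k$ with $a_T\ne0$. For a small constant $b>0$, consider the relations

$$P_S^j(u)=b\,a_Sr_j\{(u-\lambda_j)^k-(-\lambda_j)^k\}.$$

Flatten $P_T^j$ by Lemma 4(b) with sample size $n/\ell$, and flatten the other components with sample size $n$. For $S\ne T$ we have $[P_S^j]_{\lambda_S}/r_S\le n^{-c}$. The resulting $f^j$ therefore lies in the class of order $s^{(j)}$. With $D_j=f_T^j-(P_T^j)^\circ$, we have, uniformly in $j$,

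$$n\|Af^j-D_j\circ Z_T\|^2\to0,\qquad n\|D_j\|^2\le Cb^2\ell,\qquad\Delta(f_T^j)\ge cb\,\bar\rho_n(s^{(j)}).$$

Put $h_j=D_j\mathbf 1(|z|>\gamma\epsilon_j)$. By (11) and (16),

$$n\|D_j-h_j\|^2\le C\ell\gamma\log^{3d}n\to0,\qquad\|h_j\|_\infty\to0 .$$

Replacing $Af^j$ by $h_j\circ Z_T$ thus changes the law of the data by $o(1)$ in total variation. The $h_j$ have disjoint supports. By (10), the $\chi^2$-divergence of their uniform mixture from $P_0$ is at most

$$J^{-1}\max_j\exp\big(2n\|h_j\|^2/\sigma^2\big)\le J^{-1}(\log n)^{Cb^2}.$$

This tends to zero for small $b$, which proves (b). ∎

### 5.7 Proof of Theorem 4

Put $k=|\mathcal S|-1$ and $h_S=f_S\circ Z_S$. For $S\ne S'$, choose a smooth vector field $D_{S,S'}$ with $D_{S,S'}Z_S=1$ and $D_{S,S'}Z_{S'}=0$. For smooth $f$ we then have $f_S^{(j)}\circ Z_S=D_{S,S'}^{\,j}h_S$.

Apply $\prod_{S'\ne S}D_{S,S'}$ to $Af$. The result is $f_S^{(k)}\circ Z_S$ plus terms containing derivatives of the components of order less than $k$. Consequently, for every multi-index $\beta$ with $|\beta|=k$,

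$$\partial^\beta h_S=\Lambda(Af)+\sum_{S'}\Lambda_{S'}h_{S'} . \tag{23}$$

Here $\Lambda$ and $\Lambda_{S'}$ are differential operators with smooth coefficients, of orders at most $k$ and $k-1$ respectively. By density, (23) holds in the sense of distributions for all square integrable $f$.

We use the Lions–Nečas lemma, see Amrouche and Girault (1994). On a bounded Lipschitz domain and for any integer $j$, a distribution whose gradient lies in the Sobolev space $H^{j-1}$ lies in $H^j$. Iteration and the closed graph theorem give

$$\|h\|\le C\big(\|\nabla^kh\|_{H^{-k}}+\|h\|_{H^{-1}}\big).$$

With (23), this yields $\|f\|\le C(\|Af\|+\sum_S\|h_S\|_{H^{-1}})$. The embedding of $L_2$ into $H^{-1}$ is compact, so Peetre's lemma applies. The condition on $\mu_T$ follows from the coarea formula. Thus (C) holds.

If $R_T\in\mathcal P$ for every relation, then $\Omega\equiv0$ and Theorem 3 gives the rate.

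Otherwise take a relation with $R_T\notin\mathcal P$. If all $R_S\circ Z_S$ lie in $H^j$, then (23) and the same lemma put them in $H^{j+1}$. They are therefore smooth up to the boundary, and every derivative of every $R_S$ is bounded. A small multiple of $R$ lies in $\mathcal F$ and has regression function zero. ∎
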